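\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\let\epsilon\varepsilon
\let\phi\varphi
\def\st{\operatorname{St}}
\def\enc{\operatorname{StEnc}}
\def\dec{\operatorname{StDec}}
\def\E{{\mathbf E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Limitations on Steganography with a Known Source\\ from Exponentially Hard One-Way Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
High-speed steganography is known to be impossible for some sources of covertexts that are too complex to describe, or are accessible only through an oracle. We study the opposite case, in which the parties are given a circuit that samples the source. We consider general methods of turning such a circuit into a statistically secure stegosystem with a key of sublinear length. In subexponential time, three tasks turn out to be equivalent: transmitting at some fixed positive speed over all such sources of nearly maximal entropy; transmitting at the highest possible speed over all such sources, with perfect security and a small probability of error; and inverting every circuit on a random input. Hence, if exponentially hard one-way functions exist, no general polynomial-time method has positive speed. Under the same assumption, a general perfectly secure keyless method whose encoder and decoder are at most $M$ times larger than the sampler hides only $O(\log M+\log n)$ bits in an $n$-bit covertext, for infinitely many $n$. This is the order achieved by rejection sampling, which makes no use of the description of the source.
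\end{abstract}

\section{Introduction}

In steganography, Alice sends Bob a covertext, such as a picture or a piece of prose, from which he can read a secret message. An observer, Eve, should see nothing unusual in it. In the model of Cachin \cite{ca}, covertexts come from a probabilistic source, and security is perfect when what Alice sends has exactly the distribution of that source.

B.~Ryabko and D.~Ryabko \cite{rr2} constructed simple perfectly secure stegosystems that reach the entropy of any finite-memory source. They also showed \cite{rr1} that this cannot be done for all sources. For the uniform distribution on an incompressible set of $2^{n-1}$ words of length $n$, a perfectly secure system that hides $\Omega(n)$ bits must have exponential Kolmogorov complexity. In effect, Alice would have to know the source, and the source is too large to be known.

Suppose now that she does know it: everyone has a short and fast program that turns random bits into covertexts. If the conditional probabilities of successive letters can also be computed, efficient perfectly secure coding is available \cite{sw}. A generator of images, for instance, need not provide such probabilities. Is the program alone enough?

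An example shows what is at stake. Let $f$ be an easily computed permutation of $\{0,1\}^{n-1}$, let $p$ be an easily computed predicate, and let the source be uniform on
$$
X=\{(f(r),p(r)) : r\in\{0,1\}^{n-1}\}.
$$
A very short program hides $n-1$ bits in this source by listing $X$, so Kolmogorov complexity presents no obstacle. But suppose that a fast stegosystem hides $t$ bits, with perfect security and without errors. Given a word $x$, decode it and encode the result again. If $x\notin X$ we never get $x$ back. If $x\in X$ we get it back with probability $2^{t-n+1}$. Thus $p(r)$ can be computed from $f(r)$ in about $2^{n-t}$ runs, instead of $2^n$.

For $t=n/100$ this saving contradicts no usual hardness assumption. Our main observation is that a general method of steganography can be made to repeat it. With the message fixed, the encoder is itself a program that samples a source, and the method can be applied to that program. We show that, suitably organized, this process breaks every one-way function in time $2^{\eta n}$, for any $\eta>0$.

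This gives a complete answer for general methods that run in subexponential time, are statistically secure, and use keys of length $o(n)$. Such methods can have positive speed on all sampled sources of nearly maximal entropy if and only if all circuits can be inverted in subexponential time. In that case they can also have the best possible speed and perfect security on all sampled sources, with a small probability of error (Theorem~\ref{th:eq}). If exponentially hard one-way functions exist, then no general polynomial-time method has positive speed. Moreover, a general perfectly secure method that spends $M$ times the cost of one covertext and uses a $k$-bit key then hides only $O(\log M+k+\log n)$ bits, for infinitely many $n$ (Theorem~\ref{th:neg}).

The closest earlier bound is that of Dedi\'c, Itkis, Reyzin and Russell \cite{dirr}. They showed that the rejection sampling of \cite{hla} is essentially optimal when the source is a black box, and pointed out that non-black-box systems can be much more efficient. Their sources depend on a seed hidden from Alice. The hard channels of Berndt and Li\'skiewicz \cite{bl} also belong to the oracle model. Theorem~\ref{th:neg} gives a logarithmic bound when nothing is hidden from her. On the other hand, \cite{dirr} covers long keys and computational security, which we do not.

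For known samplers, obstacles have come from the link between steganography and compression \cite{ap}. The output of a pseudorandom generator cannot be efficiently compressed \cite{gs}, or encoded into uniform bits \cite{acijs}. Such arguments concern speeds close to the entropy and leave smaller speeds open. Logarithmic bounds are also known for covert channels inside specially designed encryption schemes \cite{dg,elf}. They rest on idealized models or on structured assumptions such as extremely lossy functions. Our assumption is generic, and Theorem~\ref{th:eq} shows that, at the subexponential scale, a form of it is necessary.

The idea of amplifying an exponential saving by hashing and applying an algorithm to its own circuit is due to Paturi and Pudl\'ak \cite{pp}, who used it for circuit satisfiability. A stegosystem gives much less than their algorithms do. It finds no witnesses, it may fail on most covertexts, and it promises nothing once the entropy has dropped. Lemma~\ref{lem:test} deals with these three difficulties.

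\section{Preliminaries}

Let $A=\{0,1\}$. We write $\log$ for the binary logarithm and $h$ for Shannon entropy. The distance between distributions is total variation. The letter $U$ denotes an independent uniform word of the appropriate length. As in \cite{rr1}, the secret message consists of independent equiprobable bits.

\begin{definition}[sampler]
A sampler is a Boolean circuit $G$ with $n$ outputs. Its source $P_G$ is the distribution of its output on a uniform input. Its size $s$ counts gates, inputs and outputs. It is $\delta$-dense if $h(P_G)\ge(1-\delta)n$.
\end{definition}

\begin{definition}[stegosystem]
Let the message length $1\le t(n)\le n$ and the key length $k(n)\ge0$ be computable in polynomial time. A stegosystem $\st$ is a probabilistic algorithm that receives a sampler with $n$ outputs and prints two circuits. The encoder maps a key $K\in A^k$, a message $y\in A^t$ and private random bits to $\enc(K,y)\in A^n$. The decoder maps $K$ and $x\in A^n$ to $\dec(K,x)\in A^t$. The random bits of $\st$ itself are public.

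The time of $\st$ is its worst-case running time, which bounds the size of both circuits. It has overhead $M(n)\ge 1$ if the circuits have size at most $M(n)s$ and are printed in time polynomial in $M(n)s$.
\end{definition}

\begin{definition}[security and reliability]
Let $K$ and $Y$ be independent and uniform. The insecurity of $\st$ on $G$ is the distance between the distribution of $\enc(K,Y)$ and $P_G$, averaged over the public bits. Security is perfect if this number is $0$. The reliability is $\Pr\{\dec(K,\enc(K,Y))=Y\}$, and the probability of error is one minus the reliability.
\end{definition}

\begin{definition}[good stegosystem]
Let $0<\delta<1/2$. A stegosystem is $\delta$-good if, from some $n$ on, it has reliability at least $\delta$ and insecurity at most $\epsilon(n)$ on every $\delta$-dense sampler, where $\epsilon(n)=o(t(n)/n)$.
\end{definition}

These requirements are weaker than those of \cite{rr1}, where security is perfect, decoding is always correct, and the number $\tau$ of transmitted bits is random with $\E\tau\ge\delta n$. Indeed, Alice can draw her covertext by running $G$. Since there are only $2^n$ covertexts, $\Pr\{\tau\ge n+i\}\le2^{-i}$, and so $\Pr\{\tau\ge\delta n/2\}\ge\delta/2-1/n$. Treating the secret bits after the first $\lceil\delta n/2\rceil$ as private randomness, we obtain reliability at least $\delta/3$ for large $n$. In the same way, the messages of any stegosystem can be shortened with no loss of security or reliability.

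\begin{definition}[one-way function]
A polynomial-time function $f$ is an exponentially hard one-way function if, for some $\gamma>0$, no probabilistic algorithm running in time $2^{\gamma n}$ finds a preimage of $f(x)$, for uniform $x\in A^n$, with probability at least $1-\gamma$ for all large $n$.
\end{definition}

No injectivity or regularity of $f$ is assumed.

We use two standard tools. The first is hashing. A uniformly random affine map $\phi$ over $\mathbb F_2$ with values in $A^m$ takes independent uniform values at any two distinct points. So, for a distribution $Q$ with image $\phi Q$,
\begin{equation}\label{eq:hash}
\E\|\phi Q\|_2\le\bigl(\|Q\|_2^2+2^{-m}\bigr)^{1/2}\le\|Q\|_2+2^{-m/2}.
\end{equation}
By the leftover hash lemma \cite{hill}, if $X\sim Q$ and $Q(X)\le2^{-m-\Delta}$ except with probability $p$, then $(\phi,\phi(X))$ is within $p+2^{-\Delta/2}$ of $(\phi,U)$. The same holds for a random linear map.

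The second is the Goldreich--Levin theorem \cite{gl}, in its form for several bits. Let $B$ be a uniform binary $\ell\times n$ matrix, and suppose that $x\in A^n$ and a Boolean function $T$ satisfy
$$
\Pr\{T(B,Bx)=1\}-\Pr\{T(B,U)=1\}\ge\alpha .
$$
Then an algorithm with oracle access to $T$, running in time polynomial in $n$, $2^\ell$ and $1/\alpha$, outputs a list that contains $x$ with probability at least $1/2$.

\section{Main results}

Below, the exponent in $s^{O(1)}$ may depend on the constants $\delta,\eta,\gamma$. We may take these constants to be rational.

\begin{theorem}\label{th:eq}
The following statements are equivalent.
\begin{itemize}
\item[(a)] There is $\delta\in(0,1/2)$ such that for every $\eta>0$ there is a $\delta$-good stegosystem with $t(n)\ge\delta n$, $k(n)=o(n)$ and time $2^{\eta n}s^{O(1)}$.
\item[(b)] For every $\eta>0$ and every message length $t(n)$ there is a keyless stegosystem with time $2^{\eta n}s^{O(1)}$ that is perfectly secure on every sampler $G$ and, from some $n$ on, has probability of error at most
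\begin{equation}\label{eq:err}
2P_G\{x:P_G(x)>2^{-t}/n\}+\eta .
\end{equation}
\item[(c)] For every $\eta>0$ there is a probabilistic algorithm that, given any circuit $f$ of size $s$ with $n$ inputs and the value $f(x)$ at a uniform $x$, finds a preimage with probability at least $1-\eta$ in time $2^{\eta n}s^{O(1)}$.
\end{itemize}
\end{theorem}

The speed in (b) cannot be improved, even with unlimited time. Fewer than $2^t/n$ words have probability above $n2^{-t}$, so every perfectly secure keyless system errs with probability at least $P_G\{x:P_G(x)>n2^{-t}\}-1/n$. For sources with the asymptotic equipartition property, (b) gives every speed $t/n$ below the entropy rate.

\begin{theorem}\label{th:neg}
Suppose that an exponentially hard one-way function exists, and let $0<\delta<1/2$.
\begin{itemize}
\item[(i)] There is $d$ such that no polynomial-time stegosystem with $t(n)\ge\delta n$ and $k(n)=o(n)$ is $\delta$-good, even if only samplers of size at most $n^d$ are considered.
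\item[(ii)] For every $\delta$-good stegosystem with overhead $M$ there is a constant $C$ such that, for infinitely many $n$,
$$
t(n)\le C\,(\log M(n)+k(n)+\log n).
$$
\end{itemize}
In the other direction, with no assumption, perfect security and the bound (\ref{eq:err}) are attained without a key and with overhead $2^tn^{O(1)}$.
\end{theorem}

To exclude positive speed with polynomial overhead, much less than exponential hardness is enough.

\begin{theorem}\label{th:qp}
Suppose that some $\delta$-good keyless stegosystem has $\epsilon(n)=0$, $t(n)\ge\delta n$ and overhead $n^{O(1)}$. Then the output of every polynomial-time generator $A^{n/2}\to A^n$ can be distinguished from a uniform word with advantage $n^{-O(1)}$ in time $2^{O(\log^3n)}$.
\end{theorem}

The plan of the proofs is as follows. From a stegosystem we build a test that tells the output of any sampler of low entropy from a uniform word. The test keeps a word $x$ and a sampler. It decodes $x$ and replaces the sampler by the encoder of the decoded message. If $x$ came from the sampler, this can multiply its probability by about $2^t$. If $x$ was uniform, it has revealed only $t$ bits about itself. From time to time we hash both the word and the sampler to a shorter length, to keep the sampler dense. When the length is small enough, exhaustive sampling decides between the two cases. We then turn the test into an inverter, and an inverter into a perfectly secure stegosystem.

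\subsection{From a stegosystem to a test}

Shortening the messages if necessary, assume that $t(m)\le\delta m/4$ at all the lengths $m$ considered. Fix $n$ and a target length $n_*<n$. Put $m_0=n$ and, as long as $m_i>n_*$,
$$
u_i=\Bigl\lfloor\frac{\delta m_i}{4t(m_i)}\Bigr\rfloor,\qquad m_{i+1}=m_i-u_i\,t(m_i).
$$
Then $(1-\delta/4)m_i\le m_{i+1}\le(1-\delta/8)m_i$. The first index $q$ with $m_q\le n_*$ therefore satisfies $q\le1+(8/\delta)\ln(n/n_*)$. Define
$$
\beta=(\delta/2)^q,\qquad \xi=\beta/100,\qquad \sigma=\delta n_*/4,
$$
and, for $0\le i<q$,
$$
j_i=\Bigl\lceil\frac{2u_i+8\ln(1/\xi)}{\delta}\Bigr\rceil,\qquad
\lambda_i=(k(m_i)+1)(j_i+1)+\log(1/\xi).
$$
Finally, let $J=\sum_ij_i$ and $R=\lceil2J/\xi\rceil$.

The test has $q$ rounds, and round $i$ has at most $j_i$ steps. A stegosystem is assigned to each of the $J$ possible steps. These systems may differ, but they have the same $t,k,\epsilon$. We assume that each has reliability at least $\delta$ and insecurity at most $\epsilon$ on all the $\delta$-dense samplers to which it may be applied.

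Suppose a stegosystem has been run on a sampler $G$. A \emph{label} is a pair $(K,y)$ or the symbol $\bot$. A \emph{trial} for the label $(K,y)$ computes $\enc(K,y)$, and is accepted if the result decodes to $y$ under $K$. A trial for $\bot$ encodes a uniform message under a uniform key, and is accepted if decoding fails. For a label $c$, let $G_c$ be the sampler that makes $R$ independent trials and outputs the word of the first accepted one, or zeros if there is none. Its size is $O(R)$ times the size of the encoder and decoder.

A \emph{pattern} for round $i$ is a sequence of at most $j_i$ symbols, each a key or $\bot$, of which at most $u_i$ are keys. There are at most $\xi2^{\lambda_i}$ patterns.

\medskip\noindent\textbf{The test.} The input is a sampler $G$ with $n$ outputs and a word $x\in A^n$. Choose public bits for each of the $J$ steps and random affine maps $\phi_i:A^{m_i}\to A^{m_{i+1}}$, all independently. For every choice of one pattern per round, start from $(G,x)$ and do the following.
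\begin{enumerate}
\item In round $i$, read the pattern symbol by symbol. At each symbol run the stegosystem of that step on the current sampler $G$. If the symbol is $\bot$, replace $G$ by $G_\bot$. If it is a key $K$, replace $G$ by $G_{(K,\dec(K,x))}$.
\item At the end of round $i$, replace $(G,x)$ by $(\phi_i\circ G,\phi_i(x))$.
\item After the last round, draw $D=2^{\lceil m_q-7\sigma/8\rceil}$ words from the current sampler and compare them with the current word.
\end{enumerate}
The test accepts if a match is found for some choice of patterns.

\begin{lemma}\label{lem:test}
Suppose that
\begin{equation}\label{eq:cond}
\sum_{i<q}j_i\,\epsilon(m_i)\le\xi,\qquad \sum_{i<q}\lambda_i\le\sigma/8 .
\end{equation}
Then the test draws at most $2^{n_*+1}$ words in all. For every $G$, it accepts a uniform word with probability at most $2^{-\sigma/4}$. If $P_G\{x:P_G(x)\ge2^{\sigma-n}\}\ge1/2$, it accepts a word drawn from $P_G$ with probability at least $\beta/4$.
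\end{lemma}

\begin{proof}
There are at most $\xi^q2^{\sigma/8}$ choices of patterns, which gives the first claim.

\emph{A uniform word.} Fix the patterns. Let $Q_i$ be the distribution of the current word at the start of round $i$, conditional on the public bits, maps and labels of the earlier rounds. Put $\rho_i=2^{m_i/2}\E\|Q_i\|_2$, so that $\rho_0=1$.

Given also the public bits of round $i$, its sequence of labels is a function of the word, with at most $2^{u_it(m_i)}=2^{m_i-m_{i+1}}$ values. Let $S_v$ be the set of words that give the sequence $v$. After conditioning on $v$, the expected norm of the distribution is
$$
\sum_v\|Q_i\mathbf 1_{S_v}\|_2\le2^{(m_i-m_{i+1})/2}\|Q_i\|_2,
$$
by the Cauchy--Schwarz inequality. Now (\ref{eq:hash}) gives $\rho_{i+1}\le\rho_i+1$, and hence $\rho_q\le q+1$.

The final sampler is determined by the public bits, maps and labels. Given these, its $D$ samples are independent of the word, and a match has probability at most $\sqrt D\,\|Q_q\|_2$. Summing over the patterns, the probability of acceptance is at most
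$$
\xi^q\,2^{\sigma/8}(q+1)\,2^{1/2-7\sigma/16}\le2^{-\sigma/4}.
$$

\emph{A word from the source.} We choose the patterns by an auxiliary random process, which need not be efficient. It starts from the input of the test and uses the same public bits and maps. Its \emph{history} consists of the public bits, maps and labels used so far. It keeps a sampler $G$ and a word $X$ with the following property:
\begin{equation}\label{eq:inv}
\text{given the history, $X$ has distribution $P_G$.}
\end{equation}

In one step, run the stegosystem on $G$. Generate $(K,Y,\tilde X)$, where $K,Y$ are uniform and $\tilde X=\enc(K,Y)$, so that $\tilde X$ is optimally coupled with $X$. If $\dec(K,\tilde X)=Y$, the step is a \emph{success} and its label is $c=(K,Y)$. Otherwise $c=\bot$. The new sampler is $G_c$. The new word has distribution $P_{G_c}$ and is optimally coupled with $\tilde X$, conditionally on the extended history. This preserves (\ref{eq:inv}), and so does hashing at the end of a round.

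Round $i$ is ended as soon as the current sampler is not $\delta$-dense, or there have been $u_i$ successes, or $j_i$ steps have been made. Thus the process applies the stegosystems to $\delta$-dense samplers only.

Call a step a \emph{mismatch} if the old word, $\tilde X$ and the new word are not all equal. The first two differ with probability at most $\epsilon(m_i)$. Let $w_c$ be the probability that a trial for $c$ is accepted. The label $c=(K,y)$ occurs with probability $2^{-k-t}w_c$, and $\bot$ with probability $w_\bot$. Given $c$, the word $\tilde X$ is distributed as an accepted trial, and so its distribution is within $(1-w_c)^R$ of $P_{G_c}$. Since $w(1-w)^R\le1/R$, the last two words differ with probability at most $2/R$. By (\ref{eq:cond}), the probability of a mismatch anywhere in the process is at most $2\xi$. When there is none, the process coincides with the run of the test for the patterns obtained by deleting the messages from the labels.

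Put $\sigma_0=\sigma$ and $\sigma_{i+1}=\sigma_i-\lambda_i$. Let $X$ and $P$ be the word and the source at the start of round $i$, and let $X'$ and $P'$ be those at its end, before hashing. Consider the events
$$
\mathcal H=\{P(X)\ge2^{\sigma_i-m_i}\},\qquad
\mathcal H'=\{P'(X')\ge2^{\sigma_{i+1}-m_{i+1}}\}.
$$
Let $\pi_i=\Pr(\mathcal H)$, and define $\pi_q$ in the same way after the last round. Hashing cannot decrease the probability of a word, so $\pi_{i+1}\ge\Pr(\mathcal H')$. We claim that
\begin{equation}\label{eq:rec}
\pi_{i+1}\ge(\delta/2)\,\pi_i-4\xi .
\end{equation}

Let $\mathcal L$ be the event $h(P')<(1-\delta)m_i$. It is determined by the history. On $\mathcal L$, property (\ref{eq:inv}) and Markov's inequality show that $-\log P'(X')\le(1-\delta/2)m_i$ with conditional probability at least $1-\frac{1-\delta}{1-\delta/2}\ge\delta/2$. Also,
$$
m_{i+1}-\sigma_{i+1}\ge(1-\delta/4)m_i-\delta n_*/4\ge(1-\delta/2)m_i .
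$$
Therefore
\begin{equation}\label{eq:low}
\Pr(\mathcal H'\cap\mathcal L)\ge(\delta/2)\Pr(\mathcal L)\ge(\delta/2)\Pr(\mathcal H\cap\mathcal L).
\end{equation}

Outside $\mathcal L$, the round has either $u_i$ successes or $j_i$ steps. Each step is a success with conditional probability at least $\delta$, and $u_i\le\delta j_i/2$. By the Chernoff bound, the probability of making $j_i$ steps with fewer than $u_i$ successes is at most $e^{-\delta j_i/8}\le\xi$.

Condition now on the history before the round and on the public bits of all its $j_i$ steps. Let $W(v)$ be the probability that its complete sequence of labels is $v$, and let $P_v$ be the corresponding source $P'$. By (\ref{eq:inv}), the labels are $v$ and $X'=x$ with probability $W(v)P_v(x)$. If there is no mismatch, then $X'=X$, and $v$ is determined by $X'$ and the pattern. For each $x$ this leaves at most $\xi2^{\lambda_i}$ possible sequences $v$. Hence
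$$
\Pr\{\text{no mismatch},\ W(v)P_v(X')<2^{-\lambda_i}P(X')\}
\le\sum_x\xi2^{\lambda_i}\cdot2^{-\lambda_i}P(x)=\xi .
$$
If $v$ contains $u_i$ successes, then $W(v)\le2^{-u_it(m_i)}=2^{m_{i+1}-m_i}$. So, outside $\mathcal L$ and exceptional events of total probability at most $2\xi+\xi+\xi$, we have
$$
P'(X')\ge2^{m_i-m_{i+1}-\lambda_i}P(X),
$$
and then $\mathcal H$ implies $\mathcal H'$. Thus $\Pr(\mathcal H'\setminus\mathcal L)\ge\Pr(\mathcal H\setminus\mathcal L)-4\xi$. Together with (\ref{eq:low}), this proves (\ref{eq:rec}).

Since $\pi_0\ge1/2$ and $\delta/2<1/4$, we get $\pi_q\ge\beta/2-16\xi/3$. Since $\sigma_q\ge7\sigma/8$, a word of probability at least $2^{\sigma_q-m_q}$ appears among $D$ samples with probability at least $1-1/e$. The test therefore accepts with probability at least $(1-1/e)(\pi_q-2\xi)\ge\beta/4$.
\end{proof}

\subsection{From a test to an inverter}

When $n_*=\gamma n$, the number of rounds is $O(\log(1/\gamma))$, and $\beta$ is at least a fixed power of $\gamma$. We will use Lemma~\ref{lem:test} to establish the following property.
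\begin{itemize}
\item[(T)] There is $C$ such that for every $\gamma\in(0,1/2)$ there is a test, running in time $2^{2\gamma n}s^{O(1)}$, with the following behaviour for large $n$, uniformly over samplers $G$ with $n$ outputs. It accepts a uniform word with probability $o(1)$. If $P_G\{x:P_G(x)\ge2^{-(1-\gamma)n}\}\ge1/2$, it accepts a word drawn from $P_G$ with probability at least $\gamma^C$.
\end{itemize}

The next proof follows the false-entropy construction of \cite{hill} (see \cite{ho} for exponential hardness) and Yao's amplification \cite{yao}. The polynomial dependence on $\gamma$ lets us use only a constant number of copies in both, so that all lengths stay linear in $n$.

\begin{lemma}\label{lem:inv}
Property (T) implies statement (c). If for every $d$ property (T) holds for samplers of size at most $n^d$, with $C$ independent of $d$, then there is no exponentially hard one-way function.
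\end{lemma}

\begin{proof}
Let $f$ be a circuit of size $s$ with $n$ inputs. Fix a large integer $L$. We take $n$ large compared with $L$; smaller $n$ are handled by exhaustive search. We first invert $f$ with probability $L^{-O(1)}$ in time $2^{O(n/L)}s^{O(1)}$. Only the exponent of $s$ will depend on $L$.

Put $b=\lceil n/L\rceil$ and
$$
\iota(x)=\lfloor b^{-1}\log|f^{-1}(f(x))|\rfloor\in\{0,\dots,L\}.
$$
Let $c=(i,B)$, where $i$ is uniform in $\{0,\dots,L\}$ and $B$ is a uniform $(i+2)b\times n$ matrix. For an independent uniform $x$, define $V=(f(x),Bx)$. Let $V'=(f(x),U)$ if $i=\iota(x)$, and $V'=V$ otherwise. Given $c$ and $f(x)$ with $i=\iota(x)$, the second component has entropy less than $(i+1)b$ in $V$, and exactly $(i+2)b$ in $V'$. Hence
$$
h(V'\mid c)-h(V\mid c)\ge\frac b{L+1}\ge\frac n{2L^2}.
$$
The random variables $-\log\Pr(V\mid c)$ and $-\log\Pr(V'\mid c)$ lie in $[0,4n]$.

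Take $r=800L^5$ independent copies $(c_j,V_j,V_j')$, and put $H=r\,h(V\mid c)$ and $\Delta=80L^3n$. The conditional entropy of $(V_1',\dots,V_r')$ is at least $H+5\Delta$. Choose a multiple $N$ of $n$ in $[H+2\Delta,H+3\Delta]$; then $n\le N\le2rn$. By Hoeffding's inequality, each of the bounds
$$
\Pr(V_1,\dots,V_r\mid c_1,\dots,c_r)\ge2^{-N+\Delta},\qquad
\Pr(V_1',\dots,V_r'\mid c_1,\dots,c_r)\le2^{-N-\Delta}
$$
fails with probability at most $\exp(-2\Delta^2/(16rn^2))=e^{-L}$.

Pad the tuples to a fixed length, and let $\phi$ be a random affine map to $A^N$. Given $c_1,\dots,c_r$ and $\phi$, the word $\phi(V_1,\dots,V_r)$ has a sampler $G$ of size polynomial in $s$. Apply (T) to $G$ with $\gamma=1/(2rL)$, and note that $\gamma N\le n/L\le\Delta$.

By Markov's inequality, $G$ satisfies the condition in (T) with probability at least $1-2e^{-L}$. So $\phi(V_1,\dots,V_r)$ is accepted with probability at least $\gamma^C/2$. By the leftover hash lemma, $\phi(V'_1,\dots,V'_r)$ is accepted with probability at most $e^{-L}+o(1)$. Since $1/\gamma=1600L^6$, the difference is at least $\gamma^C/4$ for large $L$.

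Replace the $V_j$ by the $V_j'$ one at a time. At some position the probability of acceptance drops by at least $\alpha=\gamma^C/(4r)$. This gives a function $T_\omega$ with
$$
\Pr\{T_\omega(c,V)=1\}-\Pr\{T_\omega(c,V')=1\}\ge\alpha,
$$
where $\omega$ consists of $\phi$, the random bits of the test, and those of the other $r-1$ copies. To evaluate $T_\omega$ we need $N$, the position, and the $r-1$ bits that say whether $i_j=\iota(x_j)$. The number of possibilities depends only on $L$. Since a preimage can be checked, the inverter may try all of them, and all values of $i$. We may therefore assume that it has the right ones, and that $i=\iota(x)$.

The words $V$ and $V'$ differ only when $i=\iota(x)$, an event independent of $x$. Conditionally on it, the difference above is still at least $\alpha$. Split $B$ into its first $\max(i-1,0)b$ rows $B'$ and the remaining rows $B''$, of which there are at most $3b$. Given $f(x)$, the word $x$ is uniform on at least $2^{ib}$ points. Thus
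\begin{equation}\label{eq:close}
(f(x),B',B'x)\ \text{ is within $2^{-b/2}$ of }\ (f(x),B',U).
\end{equation}
It follows that $T_\omega$ distinguishes $(f(x),B'x,B''x)$ from $(f(x),B'x,U)$ with advantage at least $\alpha/2$. With probability at least $\alpha/4$ over $(x,B',\omega)$, the conditional advantage over $B''$ is at least $\alpha/4$.

The Goldreich--Levin algorithm, given $f(x)$, $B'$ and $B'x$, therefore finds a preimage with probability at least $\alpha/8$. By (\ref{eq:close}), it succeeds with probability at least $\alpha/9=L^{-O(1)}$ when it is given a uniform word in place of $B'x$. It makes $2^{O(b)}$ calls to the test, each taking time $2^{2n/L}s^{O(1)}$. This is the inverter we wanted.

To raise its probability of success, fix a large integer $p$ and apply it, with $L=p^2$, to the function $(x_1,\dots,x_p)\mapsto(f(x_1),\dots,f(x_p))$. It runs in time $2^{O(n/p)}s^{O(1)}$ and succeeds with probability at least $p^{-C'}$, where $C'$ does not depend on $p$. An \emph{attempt} on $f(x)$ puts this value in a random position, fills the other positions with values of $f$ at fresh uniform points, and runs the inverter. Let $\zeta$ be the fraction of $x$ on which an attempt succeeds with probability less than $n^{-1/2}$. Separating the tuples that contain such an $x$ from the rest, we get
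$$
p^{-C'}\le(1-\zeta)^p+pn^{-1/2}.
$$
So $\zeta=O(p^{-1}\log p)$ for large $n$. After $n$ attempts, the probability of failure is at most $\zeta+e^{-\sqrt n}$. Taking $p$ large proves (c).

If $f$ has polynomial size, the argument uses only samplers of polynomial size. This gives the second claim.
\end{proof}

\subsection{Proofs of the theorems}

We first check the conditions (\ref{eq:cond}) when $n_*=\gamma n$ with $\gamma$ fixed. In this case $q$ and $1/\xi$ are bounded, and $j_i=O(m_i/t(m_i))$. For $\delta$-good systems the first sum in (\ref{eq:cond}) is $o(1)$. If $k+1=o(t)$, the second is $o(n)$. So both conditions hold for large $n$. Moreover, $\sigma\le\gamma n$ and $\beta/4\ge\gamma^C$, where $C$ depends only on $\delta$. To obtain (T), it remains only to bound the time needed to build and run the samplers that occur in the test.

\begin{proof}[Proof of Theorem~\ref{th:eq}]
\emph{(a) implies (c).} Take $t(m)=\lfloor\delta m/4\rfloor$. Then $J$ and $R$ are bounded by constants that depend only on $\delta$ and $\gamma$.

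For any constant number of steps and any $\eta>0$, the systems can be chosen so that all the samplers are built in time $2^{\eta n}s^{O(1)}$. Indeed, choose the last system so that its step takes time at most $2^{\eta n/2}S^{e}$ on samplers of size $S$, for some constant $e$. Then choose the earlier ones by induction, with $\eta/(2e)$ in place of $\eta$. As there are finitely many systems, we can pad their keys to a common length $o(n)$ and bound their insecurities by a common $o(1)$. With $\eta$ small enough, Lemma~\ref{lem:test} gives (T), and Lemma~\ref{lem:inv} gives (c).

\emph{(c) implies (b).} We list preimages by inverting a hashed function, as in \cite{il}. We then use the lists in such a way that failures of the inverter do not affect security.

The decoder is a public random affine map $\phi:A^n\to A^t$. Let $a=\lceil\log n\rceil$. Alice privately chooses a random affine map $g$ from $A^{t+a}$ to the inputs of $G$, and a random affine map $\psi:A^{t+a}\to A^{2a}$. For $z\in A^{t+a}$ put
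$$
X_z=G(g(z)),\qquad F(z)=(\phi(X_z),\psi(z)).
$$
The words $X_z$ are pairwise independent, with distribution $P_G$. Alice also chooses and fixes the random bits of the inverter from (c), taken with a small parameter $\eta'$.

Call $z$ \emph{found} if the inverter for $F$ returns $z$ on the value $F(z)$. Let $S_y$ be the list of the first $2^a$ found points $z$, in lexicographic order, with $\phi(X_z)=y$, or of all of them if there are fewer. It can be computed by $2^{2a}$ calls to the inverter. Let $S$ be the union of these disjoint lists, and put $\theta=|S|2^{-t-a}$. Whether a point lies in $S$ can be decided by computing one list.

To encode $y$, Alice picks independent uniform $z_0\in A^{t+a}$ and $v\in\{1,\dots,2^a\}$. If $z_0\in S$ and $v\le|S_y|$, she lets $z$ be the $v$th element of $S_y$. Otherwise she lets $z=z_0$. She sends $X_z$. For small enough $\eta'$, the circuit that does this is printed in time $2^{\eta n}s^{O(1)}$.

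Fix $\phi,g,\psi$ and the bits of the inverter, and let the message be uniform. The events $z_0\in S$ and $v\le|S_y|$ are independent, and each has probability $\theta$. A point outside $S$ is chosen with probability $2^{-t-a}$. A point of $S$ is chosen with probability $\theta2^{-t-a}+(1-\theta)2^{-t-a}$, which is the same. So $z$ is uniform and independent of $(\phi,g)$, and $X_z$ has distribution $P_G$ for every $\phi$. This is perfect security. The probability of error is at most $\E(1-\theta^2)\le2(1-\E\theta)$.

Call $z$ \emph{light} if $P_G(X_z)\le2^{-t}/n$, and let $\mu$ be the probability of this. For $z'\ne z$, the probability that $z$ is light and $X_{z'}=X_z$ is at most $2^{-t}/n$. Hence the probability that $z$ is light and shares its value of $F$ with another point is at most
$$
2^{t+a}\,(2^{-t}+2^{-t}/n)\,2^{-2a}\le2/n .
$$
So the expected fraction of points that are light but not found is at most $\eta'+2/n$.

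Let $N_y$ be the number of light $z$ with $\phi(X_z)=y$. Then $\E N_y=\mu2^a$ and $\E N_y(N_y-1)\le2^{2a}(\mu^2+1/n)$. The variance of $N_y$ is thus at most $2^{2a+1}/n$, and $\E\min(N_y,2^a)\ge2^a(\mu-\sqrt{2/n})$. Summing over $y$ and discarding the light points that are not found, we obtain
$$
\E\theta\ge\mu-\sqrt{2/n}-2/n-\eta' .
$$
For $\eta'\le\eta/3$ and large $n$, this gives (\ref{eq:err}).

\emph{(b) implies (a).} Take $\delta=1/10$ and $t=\lceil n/10\rceil$. At most $n2^t$ words have probability above $2^{-t}/n$. If their total probability is $p$, then
$$
h(P_G)\le1+p\,(t+\log n)+(1-p)\,n .
$$
For a $\delta$-dense sampler this forces $p\le1/9+o(1)$. So the systems of (b) with $\eta\le1/2$ are $\delta$-good.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:neg}]
(i) Suppose that for every $d$ there is such a system for samplers of size at most $n^d$. Take $t(m)=\lfloor\delta m/4\rfloor$, so that $J$ and $R$ are bounded. Fix a polynomial bound on the size of the initial sampler, and choose the systems from the first step to the last. At each step the possible samplers have polynomial size and at least $\gamma n$ outputs. Some $d$ covers all of them, and the corresponding system again produces samplers of polynomial size. Thus (T) holds for every polynomial bound on the size, with the same $C$. By Lemma~\ref{lem:inv}, this contradicts the assumption.

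(ii) If the claim fails, then $\log M(n)+k(n)+\log n=o(t(n))$. This remains true after shortening the messages to at most $\delta n/4$ bits. Use the same system at every step. We have $R=O(n)$, so a step of round $i$ multiplies the size of the sampler by $O(nM(m_i))$. Hashing adds $O(n^2)$ gates in each of a bounded number of rounds. Since
$$
\sum_{i<q}j_i\log\bigl(nM(m_i)\bigr)=\sum_{i<q}O\Bigl(\frac{m_i}{t(m_i)}\Bigr)\,o(t(m_i))=o(n),
$$
all the samplers are built in time $2^{o(n)}s^{O(1)}$. So (T) holds, and Lemma~\ref{lem:inv} again gives a contradiction.

For the last claim, use the construction from the proof that (c) implies (b), computing the lists by evaluating all $2^{t+a}$ words $X_z$. Every point then counts as found, and the circuits have size $2^tn^{O(1)}s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:qp}]
Apply Lemma~\ref{lem:test} with $n_*=\log^3n$ and $t(m)=\lfloor\delta m/4\rfloor$. Now $q$, $j_i$ and $\lambda_i$ are $O(\log n)$, while $1/\beta$ and $R$ are $n^{O(1)}$. The first sum in (\ref{eq:cond}) is zero and the second is $O(\log^2n)$, so both conditions hold for large $n$. Each of the $O(\log^2n)$ steps multiplies the size of the sampler by $n^{O(1)}$, and the test takes time $2^{O(\log^3n)}$.

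Every output of the generator has probability at least $2^{-n/2}\ge2^{\sigma-n}$. The advantage of the test is therefore at least $\beta/4-2^{-\sigma/4}=n^{-O(1)}$.
\end{proof}

\section{Possible extensions}

Our theorems concern general methods, which receive the sampler as an input. They do not exhibit one source for which every specially designed stegosystem fails, as \cite{rr1} does, and they give no limitation when the key is as long as the message.

Both restrictions can be removed under a much stronger assumption. Let the source be uniform on a set $X$ of $2^{n-1}$ words, as in the Introduction. Take any perfectly secure encoder and decoder with reliability at least $\delta$ and a key of any length. Let $w(x)$ be the probability that $\enc(K,\dec(K,x))=x$ for a uniform key $K$. Then $2^{-t}w(x)$ is the probability that $x$ is sent and correctly decoded. These numbers vanish outside $X$, do not exceed $2^{1-n}$, and sum to at least $\delta$. Hence $w(x)\ge\delta2^{t-n}$ on at least a fraction $\delta/2$ of $X$. So $O(2^{n-t}/\delta)$ runs recognize a constant fraction of $X$, with no false acceptances. If this task takes time $2^{n-o(n)}$, even for probabilistic programs of length $2^{o(n)}$, then such encoders and decoders of size $2^{o(n)}$ hide only $o(n)$ bits in $X$. We do not know how to obtain one such source from an arbitrary exponentially hard one-way function.

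Two other questions remain open. For methods whose time is an arbitrary polynomial in $s$, we exclude positive speed but do not obtain a logarithmic bound, because the size of the sampler may be raised to a power at every step. Also, the proof of Lemma~\ref{lem:test} needs the encoder to reproduce the very words that the source generates. It therefore does not apply to systems that are secure only against a computationally bounded observer.

\end{document}
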